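# Iterated Belief Revision, Retractions, and the Price of a Small Boost

Claude

*Autonomous unpublished manuscript*

**Abstract**

The revision operators of Spohn and of Darwiche and Pearl depend on a parameter $\alpha$, the *boost*, which governs how far refuted possibilities are demoted. Consider an agent who sees the true outcomes of an experiment in order and must converge to the whole outcome sequence. Kelly showed that if any method can do so with $n$ retractions, then either operator can do so with $n$ retractions when $\alpha=n+1$. This paper determines how far that boost can be lowered. In general it cannot be lowered at all: for each $n\ge1$ there is a binary problem, solvable with $n$ retractions, on which the boosts $1,\dots,n$ admit no finite bound on retractions.

Suppose, however, that $n\geq 2$, that there are finitely many possible outcomes, and that the topological closure of the problem is solvable with $n+d$ retractions. Then the least positive boost that guarantees $n$ retractions is exactly $\min(n+1,\max(2,d+1))$ for the Darwiche–Pearl operator and $\min(n+1,d+2)$ for Spohn's. For $2\le\alpha\le n$, the former operator needs $d/\alpha+O(n)$ retractions on the hardest such problems.

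## 0.1 Introduction

An agent who ranks possibilities by implausibility must decide what to do with those that an observation refutes. She may discard them, or she may keep them at a higher rank, from which later evidence can recover them. Spohn's (1988) *Jeffrey operator* and the *ratchet operator* of Darwiche and Pearl (1997) take the second course. Each has a parameter $\alpha$, the boost, that controls the demotion. The ideal of minimal change recommends a small boost.

Kelly (1999) asked what a small boost costs an agent who seeks the truth. With $\alpha=1$, both operators suffer from *inductive amnesia*: on some easy problems they can learn to predict only by forgetting data. With $\alpha=2$, both solve every problem in his grue hierarchy, and the ratchet identifies every identifiable set of data streams. Kelly also counted retractions. He proved that a problem solvable with $n$ retractions can be solved with $n$ retractions by either operator when $\alpha=n+1$. But his examples do not show that either operator ever needs a boost greater than 2. Is the boost that cures amnesia also enough for efficiency?

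It is not. Imagine a machine that may misbehave any number of times before it issues a warning, but at most $n$ times afterward. The warning is sure to come. A sensible observer suspends judgment until it comes and then retracts at most $n$ times. I show that a reliable agent with boost at most $n$ cannot afford to wait in this way. The possibilities she keeps open before the warning are refuted by it, but they are demoted so little that subsequent surprises bring them back. To prevent their return she must make predictions before the warning, and Nature can refute those predictions as often as she likes. So lowering Kelly's boost by one unit raises the cost from $n$ retractions to unboundedly many.

The example relies on an assumption that no finite observation can refute, namely that the warning will come. For problems with finitely many outcomes, such assumptions are the only reason for needing a boost above 2. Let $d$ be the number of additional retractions required when the problem is enlarged to include every stream that never refutes it. The main result gives, for each operator, the exact boost that guarantees $n$ retractions as a function of $n\ge2$ and $d$. When $d=0$, the answer is 2, however large $n$ may be. When $0<d<n$, the Jeffrey operator needs exactly one unit more than the ratchet.

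Later work on learning by belief revision has mainly concerned convergence. Baltag, Gierasimczuk and Smets (2016, 2019) prove universality theorems for conditioning and lexicographic revision. Baccini et al. (2025) identify classes of problems on which minimal revision succeeds. Schwind, Everaere and Konieczny (2026) prove a convergence theorem for improvement operators supplied with enough correct information. Retractions are well understood for learners not bound to a revision rule: Luo and Schulte (2005) characterize mind change bounds by accumulation order. I know of no earlier improvement of Kelly's bound for these two operators, and of no matching lower bound.

## 0.2 Operators and Retractions

The framework is Kelly's. A *data stream* is a function $e:\omega\to\omega$, and $e|t$ is the sequence of its first $t$ outcomes. The letters $\sigma,\tau$ denote finite sequences, $|\sigma|$ is the length of $\sigma$, and $[\sigma]$ is the set of streams extending $\sigma$. Juxtaposition denotes concatenation. The datum received at position $t$ is $[t,e(t)]$, where $[t,a]=\{w:w(t)=a\}$.

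An *implausibility assignment* is a partial, ordinal-valued function $r$ on streams. I call $r(w)$ the *level* of $w$. For $w\in E\cap\operatorname{dom}(r)$, let $r(w|E)$ be the ordinal $\gamma$ such that $m+\gamma=r(w)$, where $m$ is the least level of a member of $E\cap\operatorname{dom}(r)$. Throughout, $\alpha$ is a positive integer.

**Definition 1 (the operators)** *Revision by $E$ leaves the domain of $r$ unchanged and sends each $w\in E$ to level $r(w|E)$. A stream $w\notin E$ is sent to level*

1. *$r(w)+\alpha$ by the ratchet operator $*_{R,\alpha}$;*
2. *$r(w|\overline E)+\alpha$ by the Jeffrey operator $*_{J,\alpha}$, where $\overline E$ is the complement of $E$.*

Given an operator and an initial assignment $r$, let $r_\sigma$ be the result of revising successively by the data in $\sigma$. The corresponding *belief state* is $b_\sigma=r_\sigma^{-1}(0)$. More generally, a *method* is any map $\sigma\mapsto b_\sigma$ from finite sequences to sets of streams. A *problem* is a set $K$ of streams.

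**Definition 2** *A method identifies $e$ if $b_{e|t}=\{e\}$ for all sufficiently large $t$. It retracts at $\sigma a$ if $b_{\sigma a}\not\subseteq b_\sigma$. It identifies $K$ with $n$ retractions if it identifies each $e\in K$ and retracts at most $n$ times along each. The least $n$ for which some method does so is $\operatorname{ret}(K)$, which is $\infty$ if there is no such $n$. A method remembers $K$ if $\emptyset\ne b_{e|t}\subseteq[e|t]$ for all $e\in K$ and all $t$.*

An operator is said to do one of these things if it does so from some initial assignment. That assignment need not be computable, and its domain may be larger than $K$. The upper bounds below use this freedom, and the lower bounds hold in spite of it.

**Proposition 1 (Kelly)** *If $\operatorname{ret}(K)\le n<\alpha$, then $*_{R,\alpha}$ and $*_{J,\alpha}$ identify $K$ with $n$ retractions.*

Proof: For $\alpha=n+1$, this is a case of Kelly's Proposition 9. The argument for all $\alpha>n$ is recalled in Appendix III. ⊣

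## 0.3 Bounded Agents

Most of the lower bounds depend on only three features of the operators.

**Definition 3** *An $\alpha$-bounded agent is a family of assignments $r_\sigma$ with a common domain $D$, and with belief states $b_\sigma=r_\sigma^{-1}(0)$, such that for all $\sigma$ and $a$, writing $E=[|\sigma|,a]$:*

- *(B1) $r_\sigma$ and $r_{\sigma a}$ order $D\cap E$ in the same way;*
- *(B2) $b_{\sigma a}$ is the set of $r_\sigma$-least members of $D\cap E$;*
- *(B3) $r_{\sigma a}(w)\le\alpha$ for each $w\in b_\sigma-E$.*

Condition (B1) is the semantic form of the first Darwiche–Pearl postulate, and (B2) is the usual rule for revised belief. Condition (B3) limits only the demotion of streams that were at level zero. The agent may otherwise treat refuted streams in a way that depends on the entire history and on the problem.

Both operators of Definition 1 yield $\alpha$-bounded agents. So does Kelly's "all to $\alpha$" operator, and his minimal operator yields 1-bounded agents.

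Let $G^2$ consist of the streams $0^k1^j0^\omega$ and $0^k1^\omega$, for $j,k\ge0$. This is the second level of the grue hierarchy. It is a closed set, and $\operatorname{ret}(G^2)\le2$. Kelly proves the following for particular operators, the ratchet case jointly with Schulte.

**Proposition 2** *No 1-bounded agent identifies $G^2$.*

Proof: In Appendix I. ⊣

## 0.4 The Warning Hierarchy

Call an occurrence of 1 in a binary sequence an *anomaly*, and let $\|x\|$ be the number of anomalies in $x$. An anomaly at an odd position is a *warning*. A binary sequence without a warning is *calm*.

**Definition 4 (the warning hierarchy)** *Let $n\ge1$ and $d\ge0$.*

1. *$W_n$ is the set of binary streams with exactly one warning and at most $n$ anomalies after it.*
2. *$W_{n,d}=\{e\in W_n:\|e\|\le n+d\}\cup\{e: e\text{ is calm and }d\le\|e\|\le n+d\}$.*

These problems consist of finite variants of $0^\omega$. So they lie within Kelly's even grue hierarchy, where a boost of 1 already suffices for convergence.

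**Proposition 3 (the bound $n+1$ cannot be lowered)**

1. *$\operatorname{ret}(W_n)\le n$, and both operators identify $W_n$ for every $\alpha$.*
2. *Let $\alpha\le n$. An $\alpha$-bounded agent that identifies $W_n$ retracts infinitely often on some calm stream. Hence its retractions on members of $W_n$ have no finite bound.*

Proof: (1) is proved in Appendix III and (2) in Appendix I. ⊣

The calm streams do not belong to $W_n$, but no initial segment of one is inconsistent with $W_n$. In general, the *closure* $\operatorname{cl}(K)$ is the set of streams all of whose initial segments extend to members of $K$. Problems may be graded by how much harder they become when closed.

**Definition 5** *For $d\in\omega\cup\{\infty\}$, let $\mathcal P(n,d)$ be the class of problems $K$ such that $K\subseteq A^\omega$ for some finite $A$, $\operatorname{ret}(K)\le n$, and $\operatorname{ret}(\operatorname{cl}(K))\le n+d$.*

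**Proposition 4 (the warning scale)** *Let $\alpha\le n$ and let $d$ be finite.*

1. *$W_{n,d}\in\mathcal P(n,d)$.*
2. *No $\alpha$-bounded agent identifies $W_{n,d}$ with fewer than $n+\lfloor d/\alpha\rfloor$ retractions.*
3. *$*_{R,\alpha}$ identifies $W_{n,d}$ with $n+\lfloor d/\alpha\rfloor$ retractions.*

Proof: (2) is proved in Appendix I, and (1) and (3) in Appendix III. ⊣

Thus the surcharge declines gradually as $\alpha$ rises from 1 to $n$. At $\alpha=n$ it is still $\lfloor d/n\rfloor$, which may be as large as one likes. At $\alpha=n+1$ it vanishes.

## 0.5 The Main Result

**Proposition 5 (the least efficient boost)** *Let $n\ge2$. Each operator identifies every problem in $\mathcal P(n,d)$ with $n$ retractions if and only if $\alpha$ is at least the value in the following table. For each smaller positive $\alpha$ there is a binary counterexample.*

| | ratchet | Jeffrey |
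|---|:---:|:---:|
| $d=0$ | $2$ | $2$ |
| $1\le d\le n-1$ | $d+1$ | $d+2$ |
| $n\le d\le\infty$ | $n+1$ | $n+1$ |

Proof: Sufficiency follows from Proposition 1 and from parts (1) and (2) of Proposition 6 below. For necessity, $G^2\in\mathcal P(n,0)$, so Proposition 2 excludes $\alpha=1$. If $2\le\alpha\le\min(n,d)$, the ratchet needs $n+1$ retractions on $W_{n,\alpha}$, by Proposition 4. If $2\le\alpha\le\min(n,d+1)$, Proposition 11 in Appendix I supplies a problem in $\mathcal P(n,\alpha-1)$ that $*_{J,\alpha}$ cannot identify with $n$ retractions. ⊣

The difference between the columns has a simple source. When a datum was already believed, the refuted streams all lie at level 1 or higher. The Jeffrey operator lowers them before raising them, so at finite levels their net demotion is at most $\alpha-1$. Proposition 11 shows that no initial assignment can make up for the lost unit.

The next result bounds the cost of every boost from 2 upward.

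**Proposition 6 (retractions in exchange for boost)** *Let $K\in\mathcal P(n,d)$, where $d$ is finite, and let $\alpha\ge2$.*

1. *$*_{R,\alpha}$ identifies $K$ with $n+\left\lfloor \max(d-1,0)/(\alpha-1)\right\rfloor$ retractions.*
2. *$*_{J,\alpha}$ identifies $K$ with $n+\left\lfloor d/\lfloor\alpha/2\rfloor\right\rfloor$ retractions, and with $n$ retractions if $\alpha\ge d+2$.*
3. *$*_{R,\alpha}$ identifies $K$ with $n+1+\lfloor (n+d)/\alpha\rfloor$ retractions.*

*In (1) and (2), the same initial assignment also makes the operator remember $K$.*

Proof: In Appendix III. ⊣

For $2\le\alpha\le n$, the ratchet's worst case over $\mathcal P(n,d)$ therefore lies between
$$n+\lfloor d/\alpha\rfloor\quad\text{and}\quad n+1+\lfloor(n+d)/\alpha\rfloor .$$
Up to an additive term independent of $d$, the warning problems are the hardest in their class, and no $\alpha$-bounded agent has a better worst case than the ratchet.

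The constructions divide the data into blocks, each of which is explained by some member of a finite list of hypotheses. Changing one datum changes the number of blocks by at most one. So a ranking based on the number of blocks never gives a misremembered history much of an advantage, and a boost of 2 can overcome it. A larger boost allows the agent to let some blocks pass without retracting.

The restriction to finitely many outcomes is essential, even for closed problems.

**Proposition 7** *For each $n\ge1$ there is a closed problem $K\subseteq\omega^\omega$ with $\operatorname{ret}(K)\le n$ that no $n$-bounded agent identifies with a finite bound on retractions.*

Proof: In Appendix I. ⊣

## 0.6 Conclusion

A boost of 2 suffices for the ratchet to identify whatever can be identified. For closed problems with finitely many outcomes, it also suffices for either operator to meet any attainable finite bound on retractions. But an agent who relies on irrefutable assumptions may need to suspend judgment while she waits for evidence, and the boost limits how much she can leave open. In the worst case she needs the whole of Kelly's $n+1$.

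Two quantitative questions remain. For the ratchet, the worst case below the threshold is determined only up to an additive term. For the Jeffrey operator, the threshold is exact, but the cost per unit of $d$ below it is located only between $1/\alpha$ and $1/\lfloor\alpha/2\rfloor$. Note also that the upper bounds concern identification of the entire stream. The lower bounds apply as well to Kelly's more general partition problems, of which this is a special case.

## 0.7 Bibliography

E. Baccini, Z. Christoff, N. Gierasimczuk and R. Verbrugge (2025) "Who is Afraid of Minimal Revision?", arXiv:2511.22386.

A. Baltag, N. Gierasimczuk and S. Smets (2016) "On the Solvability of Inductive Problems: A Study in Epistemic Topology", arXiv:1606.07518.

A. Baltag, N. Gierasimczuk and S. Smets (2019) "Truth-Tracking by Belief Revision", *Studia Logica* 107: 917–947.

A. Darwiche and J. Pearl (1997) "On the Logic of Iterated Belief Revision", *Artificial Intelligence* 89: 1–29.

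K. T. Kelly (1999) "Iterated Belief Revision, Reliability, and Inductive Amnesia", *Erkenntnis* 50. Proposition numbers refer to the version dated September 24, 2001.

W. Luo and O. Schulte (2005) "Mind Change Efficient Learning", *Proceedings of COLT 2005*.

N. Schwind, P. Everaere and S. Konieczny (2026) "Truth-Tracking by Iterated Belief Change", *Proceedings of KR 2026*.

W. Spohn (1988) "Ordinal Conditional Functions: A Dynamic Theory of Epistemic States", in *Causation in Decision, Belief Change, and Statistics, II*, ed. W. L. Harper and B. Skyrms, Dordrecht: Kluwer.

## 0.8 Appendix I: Lower Bounds

A retraction occurs *between* $\sigma$ and $\sigma x$ if it occurs at $\sigma x'$ for some nonempty initial segment $x'$ of $x$. Every stream that an agent identifies belongs to its domain $D$.

**Proof of Proposition 2.** Suppose that a 1-bounded agent identifies $G^2$. Choose $k$ with $b_{0^k}=\{0^\omega\}$, and let $v_j=0^k1^j0^\omega$. I show by induction that $v_j\in b_{0^k1^j}$. This holds for $j=0$.

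If it holds for $j$, then $v_j$ has level at most 1 at $0^k1^{j+1}$, by (B3). From that stage on, $v_j$ satisfies all the data from $v_{j+1}$. Since $v_{j+1}$ is identified, (B1) implies that it is already strictly below $v_j$. So its level is 0.

It follows that $0^k1^\omega$ is not identified, a contradiction. ⊣

In Propositions 8–10, fix an $\alpha$-bounded agent. The first is a variant of Kelly's stacking lemma (his Proposition 24).

**Proposition 8 (stacking)** *Let $Z$ be an infinite set of positions, each at least $|\tau|$. Suppose that the agent identifies every stream obtained from $\tau0^\omega$ by placing at most $k$ anomalies in $Z$. Then there are such streams $e_0,\dots,e_k$ and a finite binary $y$, with $e_k=\tau y0^\omega$, $\|y\|=k$ and $|y|\ge2$, such that:*

1. *the agent retracts at least $k$ times between $\tau$ and $\tau y$;*
2. *if $w\in D-\{e_k\}$ agrees with $\tau y$ at the positions occupied by $y$, then*
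$$r_\tau(e_0)<\dots<r_\tau(e_k)<r_\tau(w).$$

Proof: Start with $e_0=\tau0^\omega$. Given $e_j$, choose $t_j\in Z$, at least $|\tau|+2$ and greater than all earlier choices, such that $b_{e_j|t_j}=\{e_j\}$. If $j<k$, obtain $e_{j+1}$ by adding an anomaly at $t_j$. Let $\tau y=e_k|t_k$. Along this sequence the agent believes $k+1$ distinct singletons, which gives (1).

Both $e_j$ and $e_{j+1}$ satisfy the data in $e_j|t_j$, and at the end of these data $e_j$ is strictly below $e_{j+1}$. By (B1), it was strictly below at $\tau$. The same reasoning, applied to the data in $y$, gives $r_\tau(e_k)<r_\tau(w)$. ⊣

**Proposition 9** *Suppose that $x$ is nonempty, that some member of $D$ satisfies the last datum of $\sigma x$, and that there is no retraction between $\sigma$ and $\sigma x$. Then some $w\in b_\sigma$ agrees with $\sigma x$ at all positions occupied by $x$.*

Proof: By (B2), there is a $w\in b_{\sigma x}$. Since there is no retraction, $w$ belongs to every belief state from $b_\sigma$ to $b_{\sigma x}$. By (B2) again, it satisfies each intervening datum. ⊣

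**Proposition 10 (impatience lemma)** *Suppose that the hypothesis of Proposition 8 holds with $\tau=\sigma1$ and $k=\alpha$, and let $y$ be as provided there. Then for each $a\ne1$, the agent retracts between $\sigma$ and $\sigma ay$.*

Proof: Suppose not. The stream $e_\alpha\in D$ satisfies the last datum of $\sigma ay$. So Proposition 9 gives a $w\in b_\sigma$ that has outcome $a$ at position $|\sigma|$ and then follows $y$. This $w$ is refuted by the last datum of $\sigma1$, so $r_{\sigma1}(w)\le\alpha$ by (B3). But Proposition 8(2) places $\alpha+1$ distinct levels below $r_{\sigma1}(w)$. ⊣

**Proof of Proposition 3(2).** Let $\sigma$ be any finite calm sequence. Append a 0 if necessary to make $|\sigma|$ odd, so that $\sigma1$ ends in a warning. Let $Z$ consist of the later even positions. Since $\alpha\le n$, all the streams required by Proposition 10 belong to $W_n$. Taking $a=0$ yields a calm extension of $\sigma$ with exactly $\alpha$ further anomalies and at least one further retraction.

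Repeating this step produces a calm stream with infinitely many retractions. Each of its initial segments extends to a member of $W_n$. ⊣

**Proof of Proposition 4(2).** Suppose that the agent identifies $W_{n,d}$. Starting from the empty sequence, perform the step in the preceding proof $k=\lfloor d/\alpha\rfloor$ times. The streams required belong to $W_n$ and have at most $k\alpha+1\le d+n$ anomalies, so they belong to $W_{n,d}$. The result is a calm sequence with $k\alpha$ anomalies and at least $k$ retractions.

Extend it to a calm $\tau$ with exactly $d$ anomalies. Proposition 8(1), with $Z$ the later even positions, forces $n$ more retractions on a member of $W_{n,d}$. ⊣

**Proof of Proposition 7.** Call $jy$ a *packet* if $j\ge2$ and $y$ is a binary sequence of length $j$. Let $K$ consist of the streams made up of an arbitrary first outcome $N$, then at most $N$ packets, then the outcome 1, and finally a binary tail with at most $n$ anomalies.

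Each packet announces its length, and their number is bounded by the first outcome. So a stream in $\operatorname{cl}(K)$ must reach the 1 that ends the packets, and its tail has at most $n$ anomalies. Hence $K$ is closed. To identify $K$ with $n$ retractions, suspend judgment until the packets end, and thereafter always conjecture that no more anomalies will occur.

Now suppose that an $n$-bounded agent identifies $K$. Let $\sigma$ consist of $N$ followed by fewer than $N$ packets. Apply Proposition 10 with $Z$ the set of all positions after $\sigma1$ and with $a=|y|$. This appends one packet and forces one retraction. So $N$ retractions can be forced, for every $N$. ⊣

The last lower bound is special to the Jeffrey operator. Its final step adapts the descending chain argument in Kelly's Proposition 28.

**Proposition 11** *Let $1\le d\le n-1$. Let $V$ consist of $0^\omega$ and the following binary streams, where $i\ge1$:*

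- *(a) $1z$, with $1\le\|z\|\le n+1$;*
- *(b) $0^i10z$, with $\|z\|\le d$;*
- *(c) $0^i11z$, with $d\le\|z\|\le d+n-1$.*

*Then $V\in\mathcal P(n,d)$, but $*_{J,d+1}$ does not identify $V$ with $n$ retractions.*

Proof: Consider the following method. Suspend judgment initially. If the first outcome is 0, conjecture $0^\omega$, and suspend judgment again if this is refuted. Once the form of the stream is known and the lower bound on $\|z\|$ has been reached, always conjecture that no more anomalies will occur. On the three forms this costs at most $n$, $1+d$ and $1+(n-1)$ retractions. So $\operatorname{ret}(V)\le n$.

Dropping the lower bounds on $\|z\|$ gives a closed superset of $V$. On it, the corresponding method costs at most $\max(n+1,\,1+d,\,n+d)=n+d$. So $V\in\mathcal P(n,d)$.

Let $\alpha=d+1$, and suppose that $*_{J,\alpha}$ identifies $V$ with $n$ retractions from $r$. Put
$$\mu_i=\min\{r_{0^i}(w):w\in D,\ w(i)=1\}.$$

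First, $\mu_i$ is finite for each $i\ge1$. By (a) and Proposition 8, $n$ retractions can be forced after $10^{i-1}1$. So none occurs along that sequence. By Proposition 9, some $w$ with $w(i)=1$ has initial level 0. Revision keeps finite levels finite, which proves the claim.

Next, for all large $i$ we have $b_{0^i}=\{0^\omega\}$. Fix such an $i\ge1$. By (b), Proposition 8 applies with $\tau=0^{i+1}10$, with $k=d$, and with $Z$ the set of all later positions. Let $e_0,\dots,e_d$ and $y$ be as it provides.

Consider the sequence $0^i110y$. A retraction occurs at $0^i1$, and by (c) and Proposition 8, another $n-1$ can be forced after $0^i110y$. So none occurs between $0^i1$ and $0^i110y$. Proposition 9 gives a $w\in b_{0^i1}$ that follows $10y$ from position $i+1$. By (B2), $w(i)=1$ and $r_{0^i}(w)=\mu_i$.

By Proposition 8(2), the streams $e_0,\dots,e_d,w$ have strictly increasing levels at $\tau$. All satisfy the last two data of $\tau$, so by (B1) their levels are strictly increasing at $0^{i+1}$. Since $e_0(i+1)=1$,
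$$r_{0^{i+1}}(w)\ge\mu_{i+1}+d+1=\mu_{i+1}+\alpha .$$
On the other hand, every stream refuted by $[i,0]$ has level at least 1 at $0^i$. So the Jeffrey rule gives
$$r_{0^{i+1}}(w)\le\mu_i-1+\alpha .$$
Thus $\mu_{i+1}<\mu_i$ for all large $i$, which is impossible. ⊣

## 0.9 Appendix II: Heights and Blocks

Fix a finite set $A\supseteq\{0,1\}$. All sequences in this appendix are over $A$, except in Proposition 13, which holds generally.

### 0.9.1 Heights

It is convenient to specify first where the agent is to retract, and then to recover an initial assignment.

**Definition 6** *A height is a function $h$ from finite sequences to $\omega$ that is 0 on the empty sequence and satisfies $\min_{a\in A}h(\sigma a)=h(\sigma)$ for every $\sigma$. It locks $e$ if, for all large $t$, $h((e|t)a)>h(e|t)$ for each $a\ne e(t)$.*

Two sequences $\tau=\sigma ax$ and $\tau'=\sigma a'x$, with $a\ne a'$, are *neighbors*. Define their *excess*, for the ratchet and the Jeffrey operator respectively, by
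$$X_R(\tau,\tau')=h(\tau)-h(\tau')-\big(h(\sigma a)-h(\sigma)\big),$$
$$X_J(\tau,\tau')=h(\tau)-h(\tau')-\big(h(\sigma a)-h(\sigma a')\big).$$
Fix one of the operators, with boost $\alpha$ and excess $X$. Call $h$ *admissible* if $X(\tau,\tau')\le\alpha$ for all neighbors. Call $\tau$ *secure* if $X(\tau,\tau')<\alpha$ for every neighbor $\tau'$ of $\tau$.

The next proposition extends the idea behind Kelly's use of Hamming distance: the initial advantage of a rival stream should be covered by the demotions that it receives.

**Proposition 12 (realization lemma)** *If $h$ is an admissible height, there is an initial assignment from which the operator:*

1. *retracts at $\tau a$ if and only if $h(\tau a)>h(\tau)$;*
2. *satisfies $\emptyset\ne b_\tau\subseteq[\tau]$ at each secure $\tau$;*
3. *identifies each locked stream $e$ such that $e|t$ is secure for all large $t$.*

Proof: Let $r(w)=\sup_t h(w|t)$, with domain the streams for which this is finite. Every $\tau$ has an infinite extension along which $h$ stays constant, so the least value of $r$ on $[\tau]$ is $h(\tau)$.

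Define a *price* $c(\sigma,a,a')$ to be $\alpha+h(\sigma a)-h(\sigma)$ for the ratchet, and $\alpha+h(\sigma a)-h(\sigma a')$ for the Jeffrey operator. Let $P(\tau,w)$ be the sum of $c(\tau|i,\tau(i),w(i))$ over those $i<|\tau|$ with $w(i)\ne\tau(i)$.

Let $t=|\tau|$. Change $\tau$ into $w|t$ one position at a time, from right to left. When position $i$ is about to be changed, the current sequence still begins with $\tau|(i+1)$. So by admissibility, the change lowers $h$ by at most $c(\tau|i,\tau(i),w(i))$. Summing,
$$h(\tau)\le h(w|t)+P(\tau,w)\le r(w)+P(\tau,w).\tag{i}$$
If $\tau$ is secure and $w\notin[\tau]$, the first change makes the first inequality strict.

I claim that for all $w\in\operatorname{dom}(r)$,
$$r_\tau(w)\ge r(w)-h(\tau)+P(\tau,w),\quad\text{with equality if }w\in[\tau].\tag{ii}$$
This is immediate for the empty sequence. Assume it for $\tau$. For any outcome $a$, the least $r_\tau$-level in $[\tau a]$ is then $m_a=h(\tau a)-h(\tau)$. If $w(t)=a$, then $P(\tau a,w)=P(\tau,w)$, so (ii) and (i) for $\tau a$ give $r_\tau(w)\ge m_a$. Hence $m_a$ is also the least level in $[t,a]$.

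Revision by $[t,a]$ therefore lowers each stream satisfying it by exactly $m_a$, which preserves (ii). Suppose instead that $w(t)=a'\ne a$. The ratchet changes the level of $w$ by $\alpha$. The Jeffrey operator changes it by at least $\alpha-m_{a'}$, since the least refuted level is at most $m_{a'}$. In each case this quantity equals $-m_a+c(\tau,a,a')$. So (ii) holds for $\tau a$.

The state $b_{\tau a}$ is nonempty. It is contained in $b_\tau$ if $m_a=0$ and is disjoint from $b_\tau$ otherwise. This proves (1). If $\tau$ is secure, then (ii) and the strict form of (i) give
$$b_\tau=\{w\in[\tau]:r(w)=h(\tau)\},$$
which proves (2). If $e$ is locked and $t$ is large, then $e$ is the only extension of $e|t$ along which $h$ stays constant. This proves (3). ⊣

### 0.9.2 Derivatives

For a set $S$ of streams, let $S^{(0)}=S$, and let $S^{(j+1)}$ be the set of non-isolated points of $S^{(j)}$. The following is standard; compare Kelly's Proposition 4 and Luo and Schulte (2005).

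**Proposition 13** *If $\operatorname{ret}(S)\le m$, then $S$ is countable and $S^{(m+1)}=\emptyset$.*

Proof: Each member of $S$ is the unique conjecture at some finite sequence, so $S$ is countable. Given $e\in S^{(j)}$ with $j>0$, present $e$ until the method conjectures $\{e\}$. Then switch to a different member of $S^{(j-1)}$ that agrees with the data so far. Repeating this forces $j$ retractions on a member of $S$. ⊣

For such an $S$, let $\deg_S(\sigma)$ be the greatest $j$ with $S^{(j)}\cap[\sigma]\ne\emptyset$, and let $\operatorname{top}_S(\sigma)$ be that intersection. If $S\cap[\sigma]=\emptyset$, let the degree be $-1$ and the top be empty. I use three elementary facts.

- The degree never rises under extension. It falls when the data exclude every member of a nonempty top.
- If $e\in S$, then $\operatorname{top}_S(e|t)=\{e\}$ for all large $t$, since $e$ is isolated in the last derivative containing it.
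- If $S\subseteq A^\omega$ is closed, each top is compact and discrete, and hence finite.

### 0.9.3 Blocks

Fix $K\subseteq A^\omega$ in $\mathcal P(n,d)$, with $d$ finite, and let $C=\operatorname{cl}(K)$. Define the *panel* at stage $s$ by
$$S_s=\{0^\omega\}\cup\bigcup_{|\sigma|\le s}\operatorname{top}_C(\sigma).$$
The panels are finite, nonempty and increasing. They do not depend on the data actually received.

For a stream $z$, let $N_z(s)$ be the least $u>s$ such that no member of $S_s$ agrees with $z$ on the interval $[s,u)$. Let $N_z(s)=\infty$ if there is none, and let $N_z(\infty)=\infty$. The *block starts* of $z$ are the finite terms of $0,N_z(0),N_z(N_z(0)),\dots$. Position $t$ is a *break* if $t+1$ is a block start. Whether it is a break depends only on $z|(t+1)$. Let $g(\sigma)$ be the number of breaks in $\sigma$.

This is a greedy parsing, and the next proof is the familiar argument that a greedy parser stays ahead.

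**Proposition 14 (interleaving lemma)** *For neighbors $\tau=\sigma ax$ and $\tau'=\sigma a'x$:*

1. *$|g(\tau)-g(\tau')|\le1$;*
2. *$\big|(g(\tau)-g(\sigma a))-(g(\tau')-g(\sigma a'))\big|\le1$.*

Proof: First, $N_z$ is nondecreasing. For if $s\le s'$ and $N_z(s')<N_z(s)$, then some member of $S_s\subseteq S_{s'}$ agrees with $z$ on $[s,N_z(s'))$, contrary to the definition of $N_z(s')$.

Extend $\tau,\tau'$ by a common tail to streams $z,z'$, and let $i=|\sigma|$. The two streams have the same block starts up to $i$. Let $s$ be the last of these, and put $u=N_z(s)$ and $u'=N_{z'}(s)$. On arguments greater than $i$, the functions $N_z$ and $N_{z'}$ coincide; write $N$ for both.

If $u\le u'$, then $u'=N_{z'}(s)\le N(u)$, and so
$$u\le u'\le N(u)\le N(u')\le N(N(u))\le\cdots .$$
The case $u'\le u$ is symmetric. So the block starts after $i$ alternate, and the numbers of them in any interval differ by at most one. Apply this to the intervals $(i,|\tau|]$ and $(i+1,|\tau|]$. ⊣

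Let $|\sigma|=t$, and let $s\le t$ be the last block start of $\sigma$. The *survivors* at $\sigma$ are the members of $S_s$ that agree with $\sigma$ on $[s,t)$. There is always a survivor, so some next outcome is not a break.

**Definition 7** *The sequence $\sigma$ is pinned to $e$ if $\operatorname{top}_K(\sigma)=\{e\}$ and every member of $S_s$ that disagrees with $\sigma$ at most once on $[s,t)$ agrees with $e$ from $t$ onward. It is idle if it extends to a stream $z\notin K$ with which every survivor agrees from $t$ onward. A break is forced if the sequence preceding it is pinned. Otherwise it is free.*

No sequence is both pinned and idle. Write $g_1(\sigma)$ for the number of forced breaks and $g_0(\sigma)$ for the number of free breaks.

**Proposition 15**

1. *If $\sigma$ is pinned to $e$, the next outcome is a break exactly when it departs from $e$. Being pinned to $e$, and being idle, both persist until the next break.*
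2. *If $z$ has finitely many breaks, then for all large $t$, $z|t$ is pinned to $z$ if $z\in K$, and is idle otherwise.*
3. *A member of $K$ has at most $n+d$ breaks, of which at most $n$ are forced.*
4. *Let $\tau,\tau'$ be neighbors differing at $i$. If $g_0(\tau)=0$ and $i$ is not a break of $\tau$, then $g(\tau)\le g(\tau')$.*

Proof: (1) follows directly from the definitions.

For (2), let $s$ be the last block start of $z$. Each member of the finite panel $S_s$ either agrees with $z$ from some point on or eventually disagrees with it twice at positions at least $s$. If $z\in K$, then also $\operatorname{top}_K(z|t)=\{z\}$ eventually.

For (3), suppose that $s<u$ are successive block starts of $e\in K$. No member of $\operatorname{top}_C(e|s)\subseteq S_s$ extends $e|u$, so $\deg_C(e|u)<\deg_C(e|s)$. A forced break also lowers $\deg_K$, by (1). These degrees begin at no more than $n+d$ and $n$, respectively, and remain nonnegative along $e$.

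For (4), let $s,u,u'$ be as in the proof of Proposition 14. If $u>|\tau|$, then $g(\tau)=g(\tau|i)\le g(\tau')$. Otherwise $t=u-1$ is a break of $\tau$, and $t>i$. It is forced, so $\tau|t$ is pinned to some $e$ with $e(t)\ne\tau(t)$.

Suppose that some $v\in S_s$ agreed with $\tau'$ on $[s,u)$. Then $v$ would disagree with $\tau$ exactly once on $[s,t)$, so $v(t)=e(t)\ne\tau'(t)$, a contradiction. Hence $u'\le u$. The block starts of $\tau'$ thus come first in the interleaving, which gives the claim. ⊣

## 0.10 Appendix III: Upper Bounds

**Proof of Proposition 1.** Give the members of $K^{(j)}-K^{(j+1)}$ level $n-j$. Along $e\in K$, the amounts by which successive data lower the streams satisfying them total at most $r(e)\le n$. A refuted stream has level at least $\alpha>n$ just after its latest refutation, so it never reaches level 0. Hence $b_{e|t}=\operatorname{top}_K(e|t)$. This converges to $\{e\}$, and a retraction occurs only when $\deg_K$ falls. ⊣

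**Proof of Proposition 3(1).** Suspend judgment until the warning, and thereafter always conjecture that no more anomalies will occur. This costs at most $n$ retractions.

For the second claim, take $A=\{0,1\}$ and $h(\sigma)=\|\sigma\|$, which gives Kelly's Hamming ranking. All excesses are at most 0, and every stream with finitely many anomalies is locked. Apply Proposition 12. ⊣

**Proof of Proposition 4(1) and (3).** Call a finite binary sequence *alert* if it contains a warning or at least $d$ anomalies. Each member of $W_{n,d}$ becomes alert and has at most $n$ anomalies thereafter. So $\operatorname{ret}(W_{n,d})\le n$, by the method just described. Every stream in the closure has at most $n+d$ anomalies. This proves (1).

For (3), if $\alpha=1$ or $d=0$, the height $\|\sigma\|$ gives the required $n+d$ retractions. Otherwise let $u(\sigma)$ be $\|\sigma\|-1$ if $\sigma$ is alert, and $\|\sigma\|$ if not. Starting from 0, define $h(\sigma0)=h(\sigma)$ and
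$$h(\sigma1)=\begin{cases}u(\sigma1)&\text{if }\sigma\text{ is alert or }\alpha\text{ divides }\|\sigma1\|,\\ h(\sigma)&\text{otherwise.}\end{cases}$$

Before the sequence is alert, $h(\sigma)=\alpha\lfloor\|\sigma\|/\alpha\rfloor$. At the anomaly that makes it alert, the same formula holds unless $\alpha$ divides $\|\sigma\|$, in which case $h(\sigma)=\|\sigma\|-1$. From the next anomaly on, $h(\sigma)=\|\sigma\|-1$. Since $\alpha\ge2$, it follows that $h$ is a height and
$$\|\sigma\|-\alpha+1\le h(\sigma)\le u(\sigma).$$
For neighbors, therefore,
$$X_R(\tau,\tau')\le h(\tau)-h(\tau')\le u(\tau)-\|\tau\|+\alpha .$$
So $h$ is admissible, and alert sequences are secure.

Every anomaly following an alert sequence raises $h$, so each member of $W_{n,d}$ is locked. Along such a stream, $h$ rises at most $\lfloor d/\alpha\rfloor$ times up to and including the anomaly that makes it alert, and at most $n$ times afterward. Apply Proposition 12. ⊣

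**Proof of Proposition 6(1) and (2).** Let $\lambda:\omega\to\omega$ satisfy $\lambda(0)=0$ and $\lambda(j+1)\le\lambda(j)+1$. Put
$$L(\sigma)=\lambda(g_0(\sigma)),\qquad h(\sigma)=g(\sigma)-L(\sigma).$$
Then $h$ is nondecreasing and changes only at breaks, so it is a height. It rises by 1 at each forced break, so by Proposition 15 it locks every member of $K$.

Let $\nu(k)$ be the number of $j<k$ with $\lambda(j+1)\le\lambda(j)$. This is the number of rises of $h$ at the first $k$ free breaks. The function $\nu$ is nondecreasing and grows by at most one at each step. So along a member of $K$ with $k\le n$ forced breaks, the number of rises is at most
$$k+\nu(n+d-k)\le n+\nu(d).$$
By Proposition 12, it remains to choose $\lambda$ so that all excesses are less than $\alpha$. Let $\tau=\sigma ax$ and $\tau'=\sigma a'x$ be neighbors.

*The ratchet.* For $j\ge1$, let $\lambda(j)=1+((j-1)\bmod(\alpha-1))$. Then $\nu(d)=\lfloor\max(d-1,0)/(\alpha-1)\rfloor$. I claim that
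$$h(\tau)-\big(h(\sigma a)-h(\sigma)\big)\le g(\tau').$$
There are three cases.

- If $g_0(\tau)\ge1$, then $h(\tau)\le g(\tau)-1\le g(\tau')$, by Proposition 14(1).
- If $g_0(\tau)=0$ and position $|\sigma|$ is a break of $\tau$, then $h(\sigma a)-h(\sigma)=1$, and Proposition 14(1) again applies.
- If $g_0(\tau)=0$ and position $|\sigma|$ is not a break of $\tau$, use Proposition 15(4).

Hence $X_R(\tau,\tau')\le g(\tau')-h(\tau')=L(\tau')\le\alpha-1$.

*The Jeffrey operator.* By Proposition 14(2),
$$X_J(\tau,\tau')\le1+\big(L(\sigma a)-L(\tau)\big)+\big(L(\tau')-L(\sigma a')\big).$$
Let $p=\lfloor\alpha/2\rfloor$ and $\lambda(j)=j\bmod p$. Then $\nu(d)=\lfloor d/p\rfloor$, and the excess is at most $2p-1<\alpha$.

If $\alpha\ge d+2$, take instead $\lambda(j)=\min(j,d)$, so that $\nu(d)=0$. Now $L$ is nondecreasing under extension, so the first difference is at most 0 and the second is at most $d$. The excess is at most $d+1<\alpha$. ⊣

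**Proof of Proposition 6(3).** The aim is to raise the height about once in every $\alpha$ blocks. The agent is now allowed to forget data temporarily.

Write $g(\sigma)=q\alpha+j$, with $0\le j<\alpha$, and define a *target*
$$\varphi(\sigma)=\begin{cases}q\alpha+1&\text{if }j>0\text{ or }\sigma\text{ is idle},\\ q\alpha&\text{if }j=0\text{ and }\sigma\text{ is pinned},\\ (q-1)\alpha+1&\text{otherwise.}\end{cases}$$
It has the following properties.

- (i) $\varphi(\sigma)\le g(\sigma)+1$, and $\varphi(\sigma)\le g(\sigma)$ unless $\sigma$ is idle.
- (ii) If $\sigma$ is pinned or idle, then $\varphi(\sigma)\ge g(\sigma)-\alpha+2$.
- (iii) For neighbors, $\varphi(\tau)\le\varphi(\tau')+\alpha$.

The first two are immediate, since $\alpha\ge2$. For the third, observe that
$$\varphi(\tau)\le\alpha\lfloor g(\tau)/\alpha\rfloor+1,\qquad \varphi(\tau')\ge\alpha\lfloor(g(\tau')-1)/\alpha\rfloor+1,$$
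and that $g(\tau')-1\ge g(\tau)-\alpha$ by Proposition 14(1).

A height cannot rise on every possible next outcome, so one outcome must be exempt from the target. Since $K$ is countable, diagonalization gives a stream $\xi\in A^\omega$ that differs infinitely often from each member of $K$.

Define $h$ by recursion on length, starting from 0. Suppose that it is defined through length $t$. Say that a sequence $\sigma$ of length $t$ is *committed* to $e$ if it is pinned to $e$, it is secure for the ratchet, and $h(\sigma)\ge\varphi(\sigma)$. This uses only values already defined. Let $\delta(\sigma,a)$ be 1 if $\sigma$ is committed to some $e$ with $e(t)\ne a$, and 0 otherwise. Put
$$h(\sigma a)=\begin{cases}h(\sigma)+\delta(\sigma,a)&\text{if }a=\xi(t),\\ \max\{h(\sigma)+\delta(\sigma,a),\ \varphi(\sigma a)\}&\text{otherwise.}\end{cases}$$

*The function $h$ is a height.* It is nondecreasing. If $\sigma$ is not committed, the outcome $\xi(t)$ leaves it unchanged. If $\sigma$ is committed to $e$, the outcome $e(t)$ leaves $\varphi$ unchanged, by Proposition 15(1), and so leaves $h$ unchanged.

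*It is admissible.* For $\tau=\sigma ax$ and $\tau'=\sigma a'x$, I show that $X_R(\tau,\tau')\le\alpha$ by induction on $|x|$. If $x$ is empty, the excess is $h(\sigma)-h(\sigma a')\le0$. Now append an outcome $c$ to both sequences. One of three cases holds.

- $h(\tau c)=h(\tau)$. Then the excess does not increase.
- $\tau$ is committed and $h(\tau c)=h(\tau)+1$. Then the excess was at most $\alpha-1$ and increases by at most one.
- $c\ne\xi(|\tau|)$ and $h(\tau c)=\varphi(\tau c)$. Then $h(\tau'c)\ge\varphi(\tau'c)\ge h(\tau c)-\alpha$, by (iii).

*Members of $K$ are locked and eventually secure.* First, $h$ satisfies the same upper bounds as $\varphi$ does in (i). This follows by induction. In the absence of a break, $\delta=0$ and idleness persists. At a break, $g$ rises by one, and $\delta=1$ only if the preceding sequence is pinned and hence not idle.

Let $e\in K$ have $k$ breaks. It is eventually pinned, so $h\le k$ along $e$. Thus $h(e|t)$ is constant from some stage $t_0$ on. A neighbor of $e|t$ that differs from it at a position $i\ge t_0$ has height at least $h(e|i)=h(e|t)$, and so gives excess at most 0.

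The other neighbors are initial segments of the finitely many streams $z$ that differ from $e$ at exactly one position, located below $t_0$. By Proposition 14(1), each such $z$ has between $k-1$ and $k+1$ breaks. By Proposition 15(2) and (ii), eventually $\varphi(z|t)\ge k-\alpha+1$. Since $z$ differs from $\xi$ infinitely often, eventually $h(z|t)\ge k-\alpha+1$ as well. So $e|t$ is secure for all large $t$.

Likewise, $\varphi$ is eventually constant along $e$, and $e$ differs from $\xi$ infinitely often, so eventually $h(e|t)\ge\varphi(e|t)$. Hence $e|t$ is committed to $e$ for all large $t$, and $h$ locks $e$.

*The number of rises.* Fix $e\in K$, and let $Q=\lfloor(n+d)/\alpha\rfloor$. Call a rise of $h$ along $e$ *scheduled* if it does not occur at a forced break. A scheduled rise ends at a positive value of $\varphi$, and hence at $q\alpha$ or $q\alpha+1$ for some $q$ with $0\le q\le Q$. Different rises end at different values.

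Suppose that, for some $q$, both values are reached by scheduled rises. The value $q\alpha$ is reached at a pinned sequence with $q\alpha$ breaks. The target and the height then remain $q\alpha$ until the next break, which is forced. The height does not rise at that break, since $q\alpha+1$ is still to be reached by a scheduled rise. So the second scheduled rise can be charged to a forced break that has no rise of its own. Different values of $q$ use different breaks.

There are at most $n$ forced breaks, so $h$ rises at most $n+Q+1$ times along $e$. Proposition 12 completes the proof. ⊣
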